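# The Cost of Splitting the Activation Function: Width versus Output Weights in Complex-Valued Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a split activation costs when the target is holomorphic. The networks have one hidden layer of tanh neurons, a linear output and no thresholds, and the error $\varepsilon$ is measured uniformly on the unit ball of $\mathbb C^L$. The target is almost any power series, in a natural ensemble, with the symmetry $F(iz)=iF(z)$ that such split networks possess. A fully complex network needs of the order of $\log^L(1/\varepsilon)$ neurons, and its weights can be kept bounded. A split-complex network with free hidden weights and with output weights of total modulus at most $B$ needs of the order of
$$\log^L(1/\varepsilon)+\frac{\log^{L+2}(1/\varepsilon)}{\log B}$$
neurons if $B\ge\varepsilon^{-C}$. If $B\le\varepsilon^{-c}$, no width suffices. Here $c$ and $C$ depend on the target. The order $\log^{L+1}(1/\varepsilon)$ for polynomially large output weights persists with thresholds, provided that the hidden weights are bounded. We also derive consequences for batch split-complex backpropagation.

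## 1. Introduction

A complex-valued neural network (CVNN) cannot have a nonconstant activation function that is both bounded and entire. Fully complex networks keep holomorphy and accept poles [1]. Split-complex networks apply a bounded real function separately to the real and imaginary parts [2]. Zhang, Zhang, and Wu [3] proved that batch split-complex backpropagation (BSCBP) decreases the error and drives its gradient to zero when the learning rate is small. Their network has no thresholds. They assume that the output weights stay bounded, and they do not restrict the hidden weights. This suggests a question. If the target is holomorphic, how many more neurons does a split network need than a fully complex one, and how does the answer depend on the bound for the output weights?

Universal approximation by CVNNs is well understood [4, 5]. Extending work of Mhaskar [6], Geuchen and Voigtlaender [7] obtained the rate $\exp(-cM^{1/(2L)})$ with $M$ neurons for targets that are analytic in the $2L$ real variables. Their networks have thresholds and unrestricted weights. Upper bounds for real tanh networks are given in [8]. Park and Wojtowytsch [9] noted that a fixed number of holomorphic neurons can approximate a monomial if the weights may grow. Attali [10] proved lower bounds for analytic activations when both layers are constrained.

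Two earlier results are close to ours in spirit. Oskolkov [11, 12] showed that ridge functions with nearly coinciding directions are unusually effective for harmonic functions on the disc. He placed no restriction on their size. Parolin, Huybrechs, and Moiola [13] showed that plane waves with real directions can require very large coefficients to approximate Helmholtz solutions, while complex directions give bounded representations. As far as we know, the joint dependence of the width of a CVNN on accuracy and weight size has not been determined for holomorphic targets.

We determine it, up to constant factors, for the network of [3] with tanh hidden neurons and a linear output, and for generic symmetric targets. The main step is the lower bound. It does not come from counting parameters, since only about $\log^L(1/\varepsilon)$ Taylor coefficients of the target matter. We first use Möbius inversion to turn the network into a rational one, uniformly in the hidden weights. We then use the Cauchy–Riemann equations to place about $\log(1/\varepsilon)$ Hankel matrices of the target on the diagonal of one block triangular matrix, which is close to a matrix of rank $O(M)$.

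Several ingredients are classical. The link between Hankel rank and the number of poles is due to Kronecker. Our test functionals are a form of the Chebyshev–Fourier analysis of ridge functions [11, 14]. Möbius inversion of sums of dilates appears, for example, in [15]. Estimating one determinant from both sides is familiar from transcendence theory [16].

Section 2 describes the networks and Section 3 states the results. Section 4 treats an explicit target. The proofs are in Section 5, and Section 6 concludes.

## 2. Network Structure and Learning Method

For $w,z\in\mathbb C^L$ write $w\cdot z=\sum_l w_lz_l$. Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb C^L$, and let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb B$. The split-complex network with $M$ hidden neurons is
$$S(z)=\sum_{m=1}^M v_m\,\sigma(w_m\cdot z),\qquad \sigma(u)=\tanh(\operatorname{Re}u)+i\tanh(\operatorname{Im}u),\tag{2.1}$$
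where $v_m\in\mathbb C$ and $w_m\in\mathbb C^L$. Since $\sigma(iu)=i\sigma(u)$, every such network satisfies $S(iz)=iS(z)$, and so does every limit of such networks. The fully complex network is
$$\sum_{m=1}^M v_m\tanh(w_m\cdot z),\qquad \|w_m\|<\pi/2.\tag{2.2}$$
The restriction on $w_m$ says exactly that no neuron has a pole in $\mathbb B$.

Write $\|v\|_1=\sum_m|v_m|$. For a target $F$, let $M_s(\varepsilon,B)$ be the least $M$ for which some network (2.1) satisfies
$$\|S-F\|_\infty\le\varepsilon,\qquad \|v\|_1\le B.$$
If there is no such network, put $M_s(\varepsilon,B)=\infty$. Define $M_f(\varepsilon,B)$ in the same way for (2.2). We allow $B=\infty$.

Given samples $(z^q,d^q)\in\mathbb B\times\mathbb C$, $1\le q\le Q$, BSCBP updates the vector $W=W^R+iW^I$ of all weights by
$$W^{n+1}=W^n-\eta\Big(\frac{\partial E}{\partial W^R}+i\frac{\partial E}{\partial W^I}\Big)(W^n),\qquad E(W)=\frac12\sum_{q=1}^Q|S(z^q)-d^q|^2.\tag{2.3}$$
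The boundedness assumption of [3] is
$$\|\operatorname{Re}v^n\|\le c_2,\qquad\|\operatorname{Im}v^n\|\le c_2\qquad\text{for all }n.\tag{2.4}$$

## 3. Main Results

We put $\lambda=\log(1/\varepsilon)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $L$ and $F$.

The Taylor series of tanh is $\sum_{k\text{ odd}}t_ku^k$, where
$$t_k=2(-1)^{(k-1)/2}\Big(\frac2\pi\Big)^{k+1}\beta_k,\qquad \beta_k=\sum_{l\ge1,\ l\text{ odd}}l^{-k-1}.\tag{3.1}$$
In particular, $1\le\beta_k\le2$ and $(2/\pi)^k\le|t_k|\le1$. Put
$$\kappa_k=(k+L+1)(k+L+2)\cdots(k+2L-1),$$
with $\kappa_k=1$ if $L=1$.

Let $I_D=\{0,\dots,D-1\}^L$ and $e_1=(1,0,\dots,0)$. For a sequence $\gamma=(\gamma_k)$ and integers $D\le j<2D$, define the Hankel matrix of order $D^L$
$$H_j(\gamma)=\Big[\gamma_{|\alpha|}\frac{\partial^\alpha F(0)}{|\alpha|!}\Big]_{p,p'\in I_D},\qquad \alpha=4p+4p'+(4j+1)e_1.\tag{3.2}$$

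We use two hypotheses on the target.

**(H1)** $F$ is holomorphic near $\mathbb B$, and $F(iz)=iF(z)$.

**(H2)** There is a constant $C_0$ such that $|\partial_1^kF(0)|/k!\ge e^{-C_0k}$ for all large $k\equiv1\pmod 4$, and
$$|\det H_j(\gamma)|\ge\exp(-C_0D^{L+1})\qquad(D\le j<2D)\tag{3.3}$$
for all large $D$ and for each of the three sequences $\gamma_k=1/t_k$, $\gamma_k=\kappa_k$ and $\gamma_k=\kappa_k/\beta_k$.

Hypothesis (H2) excludes targets, such as polynomials, that are exceptionally easy to approximate. Theorem 3.3 shows that it is generic.

**Theorem 3.1.** *Let $F$ satisfy (H1). There is a constant $C$ such that, for all sufficiently small $\varepsilon$,*

*(i) $M_f(\varepsilon,C)\le C\lambda^L$;*

*(ii) $M_s(\varepsilon,B)\le C\big(\lambda^L+\lambda^{L+2}/\log B\big)$ for $\varepsilon^{-C}\le B\le\infty$, and this is achieved with all $\|w_m\|\le1$.*

*If $F$ also satisfies (H2), there is $c>0$ such that, for all sufficiently small $\varepsilon$,*

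*(iii) $M_f(\varepsilon,\infty)\ge c\lambda^L$;*

*(iv) $M_s(\varepsilon,B)\ge c\big(\lambda^L+\lambda^{L+2}/\log(B/\varepsilon)\big)$ for $1\le B\le\infty$;*

*(v) $M_s(\varepsilon,B)=\infty$ for $B\le\varepsilon^{-c}$.*

Statements (ii) and (iv) match throughout the range $B\ge\varepsilon^{-C}$. With output weights of polynomial size in this range, splitting multiplies the width by a factor of order $\log(1/\varepsilon)$, for every fixed input dimension. To reach the order of the fully complex width, output weights of size $\exp(c\lambda^2)$ are necessary and sufficient.

The extra logarithm is not caused by the absence of thresholds, at least when the hidden weights are bounded.

**Theorem 3.2.** *Let $F$ satisfy (H1) and (H2), and let $A\ge1$. There is $c=c(L,F,A)>0$ such that the following holds for all sufficiently small $\varepsilon$. If*
$$S(z)=\sum_{m=1}^Mv_m\,\sigma(w_m\cdot z+\theta_m),\qquad\theta_m\in\mathbb C,$$
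*satisfies $\|S-F\|_\infty\le\varepsilon$ and $\|v\|_1\le\varepsilon^{-A}$, then $\sum_m\|w_m\|\ge c\lambda^{L+1}$. In particular, $M\ge c\lambda^{L+1}/A$ if all $\|w_m\|\le A$.*

By Theorem 3.1(ii), this order is attained when $A$ is large enough.

**Theorem 3.3.** *Let $R>1$ and $F(z)=\sum_{|\alpha|\equiv1\ (\mathrm{mod}\ 4)}a_\alpha z^\alpha$, where the $a_\alpha$ are independent and uniformly distributed on the discs $|a_\alpha|\le R^{-|\alpha|}$. Then $F$ satisfies (H1), and almost surely it satisfies (H2).*

For the learning algorithm we obtain the following.

**Corollary 3.4.** *Let $F$ satisfy (H1) and (H2), and let $\varepsilon$ be sufficiently small. Run (2.3) on the network (2.1), and suppose that the $n$th iterate satisfies $\|S-F\|_\infty\le\varepsilon$.*

*(i) If (2.4) holds, then $M\ge\varepsilon^{-2c}/(2c_2^2)$.*

*(ii) If the training error never exceeds $E(W^0)$, then*
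$$\|v^0\|_1+2n\eta M\sqrt{QE(W^0)}\ \ge\ \varepsilon\exp\big(c\lambda^{L+2}/M\big).$$

Thus a fixed bound $c_2$ forces the width to grow like a power of $1/\varepsilon$, whereas a fully complex network with bounded weights needs only a power of $\log(1/\varepsilon)$. Dropping the bound does not make narrow split networks easy to train. If $M=O(\lambda^L)$ and $\eta$, $Q$, $E(W^0)$ and $\|v^0\|_1$ are at most polynomial in $1/\varepsilon$, then BSCBP needs $\exp(\Omega(\lambda^2))$ iterations. Both statements concern the error on the whole ball, not only on the samples.

## 4. An Explicit Example

Let $L=1$ and
$$F(z)=\frac1z\log\frac{\cosh z}{\cos z}=\int_0^1\big(\tanh(xz)+\tan(xz)\big)\,dx=\sum_{k\equiv1\ (\mathrm{mod}\ 4)}\frac{2t_k}{k+1}z^k.\tag{4.1}$$
This function is holomorphic for $|z|<\pi/2$. It satisfies (H1) and the first part of (H2).

Put $k=4p+4p'+4j+1$. By (3.1), the entries of the three matrices in (H2) are
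$$2\int_0^1x^k\,dx,\qquad 4\sum_{l\ge1,\ l\text{ odd}}\int_0^{2/(\pi l)}x^k\,dx,\qquad 4\int_0^{2/\pi}x^k\,dx.$$
In the positive semidefinite order, each matrix therefore dominates the matrix with entries $\int_0^{1/2}x^kdx=2^{-k-1}/(k+1)$. By Cauchy's determinant formula and the inequality $p!\ge D^pe^{-D}$, each determinant is at least
$$e^{-CD^2}\det\Big[\frac1{p+p'+j+1/2}\Big]\ge e^{-CD^2}\,\frac{\prod_{p<D}(p!)^2}{(4D)^{D^2}}\ge e^{-C'D^2}.$$
So (H2) holds. For the target (4.1), Theorem 3.1 gives the following orders.

| Network | Bound on $\lVert v\rVert_1$ | Least width |
|---|---|---|
| fully complex | a large constant, or none | $\log(1/\varepsilon)$ |
| split | $\varepsilon^{-c}$ | no width suffices |
| split | $\varepsilon^{-C}$ | $\log^2(1/\varepsilon)$ |
| split | $\exp(\log^a(1/\varepsilon))$, $1<a\le2$ | $\log^{3-a}(1/\varepsilon)$ |
| split | none | $\log(1/\varepsilon)$ |

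## 5. Proofs

We begin with four lemmas. The first three give the lower bounds, and the fourth gives the construction.

Let $\nu_k$ be the probability measure on $\mathbb B$ with density proportional to $(1-\|z\|^2)^k$. For a multi-index $\alpha$ and an integer $s\ge0$, with $k=|\alpha|+s\ge1$, define
$$\Lambda_{\alpha,s}(h)=\frac1{k!}\int_{\mathbb B}\partial^\alpha\bar\partial_1^{\,s}h\;d\nu_k.$$
Here $\partial$ and $\bar\partial$ are the Wirtinger derivatives, and $h$ is smooth near $\mathbb B$. By a *simple fraction* we mean a function
$$r_{\omega,\tau}(z)=\Big(1-\frac{\operatorname{Re}(\omega\cdot z)}{\tau}\Big)^{-1},\qquad\|\omega\|=1,\quad\tau\in\mathbb C\setminus[-1,1].$$

**Lemma 5.1.** *The functionals $\Lambda_{\alpha,s}$ have the following properties.*

*(a) $|\Lambda_{\alpha,s}(h)|\le C^k\|h\|_\infty$.*

*(b) If $h$ is holomorphic, then $\Lambda_{\alpha,0}(h)=\partial^\alpha h(0)/k!$, and $\Lambda_{\alpha,s}(h)=0$ for $s>0$.*

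*(c) Write $\tau=(\zeta+\zeta^{-1})/2$ with $|\zeta|<1$. There is a polynomial $P_\tau$ of degree less than $L$, with $|P_\tau(k)|\le2^L\kappa_k$ for $k\ge1$, such that*
$$\kappa_k\Lambda_{\alpha,s}(r_{\omega,\tau})=\omega^\alpha\,\bar\omega_1^{\,s}\,\zeta^kP_\tau(k).$$

*Proof.* For (a), integrate by parts $k$ times. There are no boundary terms, because the density vanishes to order $k$ on the sphere. As a polynomial in $z$ and $\bar z$, the function $(1-\|z\|^2)^k$ has degree $2k$, and the moduli of its coefficients sum to $(1+L)^k$. Its derivatives of order $k$ are therefore bounded on $\mathbb B$ by $(2k)^k(1+L)^k\le C^kk!$. The normalizing factor of $\nu_k$ is $(k+L)!/(\pi^Lk!)\le C^k$.

Part (b) follows from the Cauchy–Riemann equations and the mean value property.

For (c), put $x=\operatorname{Re}(\omega\cdot z)$. For every smooth $\varphi$,
$$\Lambda_{\alpha,s}(\varphi(x))=2^{-k}\omega^\alpha\bar\omega_1^{\,s}\int\frac{\varphi^{(k)}(x)}{k!}\,d\nu_k.\tag{5.1}$$
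Under $\nu_k$, the variable $x$ has density proportional to $(1-x^2)^{k+L-1/2}$ on $[-1,1]$. For $\varphi(x)=\tau/(\tau-x)$ we have
$$\varphi^{(k)}(x)/k!=\tau(2\zeta)^{k+1}(1-2\zeta x+\zeta^2)^{-k-1}.$$
We use the classical formula [17, 3.665.2]
$$\frac{\int_{-1}^1(1-2\zeta x+\zeta^2)^{-a}(1-x^2)^{b-1/2}dx}{\int_{-1}^1(1-x^2)^{b-1/2}dx}={}_2F_1(a,a-b;b+1;\zeta^2),\qquad|\zeta|<1,$$
with $a=k+1$ and $b=k+L$. Since $a-b=1-L$, the series terminates. As $2\tau\zeta=1+\zeta^2$, we obtain (c) with
$$P_\tau(k)=(1+\zeta^2)\,\kappa_k\sum_{l=0}^{L-1}\binom{L-1}{l}\frac{(k+1)_l}{(k+L+1)_l}(-\zeta^2)^l,$$
where $(\cdot)_l$ is the rising factorial. Each denominator divides $\kappa_k=(k+L+1)_{L-1}$ as a polynomial in $k$, so $P_\tau$ is a polynomial of degree at most $L-1$. Each quotient lies in $(0,1]$, which gives the bound. ∎

The next lemma is the central step. It uses an elementary fact about matrices $X$ and $Y$ of order $d$. If $\operatorname{rank}X\le r\le d/2$ and $\|Y-X\|\le\delta\le1$, then all but $r$ singular values of $Y$ are at most $\delta$. Hence
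$$|\det Y|\le\max(1,\|Y\|)^r\,\delta^{d/2}.\tag{5.2}$$

**Lemma 5.2.** *Let $G$ be holomorphic near $\mathbb B$. Suppose that the matrices $H_j=H_j(\kappa)$, formed from $G$ in place of $F$, satisfy (3.3) for all large $D$. Then there is $C_1=C_1(L,G)$ such that the following holds for all large $D$. Let*
$$U=\sum_{m=1}^Nb_m\,r_{\omega_m,\tau_m},\qquad\sum_m|b_m|\le B,\qquad 1\le B<\infty,$$
*and assume that*
$$|\Lambda_{\alpha,s}(U-G)|\le e^{-C_1D}\qquad\text{whenever }4D<|\alpha|+s<(8L+8)D.\tag{5.3}$$
*Then*
$$2LN\ge D^L,\qquad 2LN(D+\log B)\ge D^{L+2}.\tag{5.4}$$

*Proof.* By Lemma 5.1(a) and (b), we may enlarge $C_0$ so that also $\|H_j\|\le e^{C_0D}$. Put $C_1=3C_0+2$. For each $m$, choose $\vartheta_m$ of modulus one with $\omega_{m1}=\vartheta_m\bar\omega_{m1}$. Let $\zeta_m$ correspond to $\tau_m$ as in Lemma 5.1(c).

We define a matrix $X$ of order $D^{L+1}$. Its rows are indexed by $(j,p)$ and its columns by $(j',p')$, where $D\le j,j'<2D$ and $p,p'\in I_D$. Its entries are
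$$X_{(j,p),(j',p')}=\sum_{m=1}^Nb_m\,\vartheta_m^{4j}\,\omega_m^{4p+4p'+e_1}\,\bar\omega_{m1}^{\,4j'}\,\zeta_m^kP_{\tau_m}(k),\qquad k=4|p|+4|p'|+4j'+1.\tag{5.5}$$
Here $4D<k<(8L+8)D$.

The integer $k$ is a function of the row plus a function of the column, so the matrix $[P_{\tau_m}(k)]$ has rank at most $L$. The other factors in the $m$th summand only rescale rows and columns. Hence $\operatorname{rank}X\le LN$. Moreover, since $|\vartheta_m|=1$, every entry of $X$ has modulus at most $2^L\kappa_kB$.

If $j'\ge j$, then $\vartheta_m^{4j}\bar\omega_{m1}^{\,4j'}=\omega_{m1}^{4j}\bar\omega_{m1}^{\,4(j'-j)}$. By Lemma 5.1(c), the entry (5.5) is then
$$\kappa_k\Lambda_{\alpha,s}(U),\qquad\alpha=4p+4p'+(4j+1)e_1,\quad s=4(j'-j).$$
Form $Y$ by replacing $U$ with $G$ in these entries and leaving the entries with $j'<j$ unchanged. By Lemma 5.1(b), $Y$ is block lower triangular with diagonal blocks $H_j$. Therefore
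$$|\det Y|\ge\exp(-C_0D^{L+2}).\tag{5.6}$$
The order of the matrices and the numbers $\kappa_k$ are bounded by a polynomial in $D$. So for large $D$,
$$\|Y-X\|\le e^{(1-C_1)D},\qquad\|Y\|\le e^DB.$$

Suppose that $LN\le D^L/2$. Applying (5.2) to the first diagonal blocks of $X$ and $Y$ gives
$$-C_0D^{L+1}\le\tfrac12(C_0+1-C_1)D^{L+1}=-(C_0+\tfrac12)D^{L+1},$$
which is false. This proves the first inequality in (5.4).

The second inequality is clear if $LN>D^{L+1}/2$. Otherwise, (5.2) and (5.6) give
$$LN(D+\log B)\ge\Big(\frac{C_1-1}2-C_0\Big)D^{L+2}\ge\frac12D^{L+2}.\qquad∎$$

A tanh neuron has infinitely many poles, and a steep one has many of them near the ball. We now remove all but two poles from each tanh term. Let $\mu$ be the Möbius function. For a Lipschitz function $h$ on $\mathbb B$ with $h(0)=0$, put
$$(Th)(z)=\sum_{l\ge1,\ l\text{ odd}}\frac{\mu(l)}l\,h(z/l).$$
The series converges absolutely and uniformly. If $F$ satisfies (H1), then $TF$ is holomorphic near $\mathbb B$. Its homogeneous part of degree $k$ is that of $F$ divided by $\beta_k$.

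**Lemma 5.3.** *Let $S$ be a network (2.1). Then $TS$ is a linear combination of at most $4M$ simple fractions, with coefficients of total modulus at most $3\|v\|_1$. If $F$ satisfies (H1) and $\|S-F\|_\infty\le\varepsilon\le1/e$, then*
$$\|TS-TF\|_\infty\le C\varepsilon(M+\lambda)^2,$$
*whatever the sizes of the weights.*

*Proof.* The partial fraction expansion of tanh can be written as
$$\tanh x=\sum_{l\ge1,\ l\text{ odd}}\frac{\psi(x/l)}l,\qquad\psi(x)=\frac1{x-i\pi/2}+\frac1{x+i\pi/2}.$$
Since $|\psi(x)|\le|x|$ for real $x$, the double series in Möbius inversion converges absolutely. For $\rho>0$ we obtain
$$T\big[\tanh(\rho\operatorname{Re}(\omega\cdot z))\big]=\psi(\rho\operatorname{Re}(\omega\cdot z))=\frac{2i}\pi\,(r_{\omega,\tau}-r_{\omega,-\tau}),\qquad\tau=\frac{i\pi}{2\rho}.$$
Because $\operatorname{Im}(w\cdot z)=\operatorname{Re}(-iw\cdot z)$, the network $S$ consists of at most $2M$ such tanh terms, with coefficients $v_m$ and $iv_m$. As $8/\pi<3$, the first assertion follows.

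The prime number theorem with its classical error term gives
$$m(y):=\sum_{l\le y}\frac{\mu(l)}l=O\big(e^{-c\sqrt{\log y}}\big);$$
see [18, Section 6.2]. Let $m_o(y)$ be the same sum over odd $l$. From $m(y)=m_o(y)-\frac12m_o(y/2)$ we get $m_o(y)=\sum_{j\ge0}2^{-j}m(y/2^j)$. So $m_o$ satisfies the same estimate with a smaller $c$.

Fix $z\in\mathbb B$. The real and imaginary parts of $r\mapsto S(rz)$ have the form $\sum_{j\le2M}a_j\tanh(\rho_jr)$ with real $a_j$ and $\rho_j$. Multiplying the derivative of such a sum by $\prod_j\cosh^2(\rho_jr)$ gives a real exponential sum with at most $9^M$ exponents. By Rolle's theorem, it either vanishes identically or has fewer than $9^M$ real zeros. Hence the variation of $S(rz)$ on $[0,1]$ is at most $4\cdot9^M\|S\|_\infty$. Since $\|S\|_\infty\le\|F\|_\infty+1$, the function $h=S-F$ has variation at most $C9^M$ along this segment.

Split the series for $Th$ at an integer $y$, and sum the tail by parts. This gives
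$$|Th(z)|\le\varepsilon(1+\log y)+(\varepsilon+C9^M)\sup_{l\ge y}|m_o(l)|.$$
Take $y=\lceil\exp(C(M+\lambda)^2)\rceil$ with $C$ large. Then the last term is at most $\varepsilon$. ∎

**Lemma 5.4.** *Let $1\le J\le K$ be integers and let $0<\delta\le1/2$. There is a set $Z$ of $4KJ$ complex numbers of modulus at most $\delta$ with the following property. For each $k\equiv1\pmod4$ with $1\le k\le K$, there are coefficients $y_\xi$ such that*
$$\sup_{|u|\le1}\Big|u^k-\sum_{\xi\in Z}y_\xi\,\sigma(\xi u)\Big|\le e^{CK}\delta^{2J},\qquad\sum_{\xi\in Z}|y_\xi|\le e^{CK}\delta^{-K}.$$
*The constant $C$ is absolute.*

*Proof.* Expand $\sigma(u)=\sum_{a,b}\sigma_{ab}u^a\bar u^b$ near zero. The homogeneous part of odd degree $d$ is $t_d\big((\operatorname{Re}u)^d+i(\operatorname{Im}u)^d\big)$, and its modulus is at most $2|u|^d$. For $k\equiv1\pmod4$ we have $\sigma_{k0}=2^{1-k}t_k$, so $|\sigma_{k0}|\ge\pi^{-k}$.

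For $|u|\le1$ and $0<r\le\delta$, put
$$h(r)=\frac1{4K}\sum_{\vartheta^{4K}=1}\vartheta^{-k}\sigma(r\vartheta u).$$
Only terms with $a-b\equiv k\pmod{4K}$ survive. If $a+b<k+2J$, then $|a-b-k|<4K$, so such a term has $a-b=k$. Consequently,
$$\Big|r^{-k}h(r)-\sum_{b=0}^{J-1}\sigma_{k+b,b}\,u^k|u|^{2b}r^{2b}\Big|\le4\delta^{2J}.$$

We extrapolate in $r^2$ to zero from the nodes $r_j^2=\delta^2(J+j)/(2J)$, $1\le j\le J$. The Lagrange weights are $\ell_j=\prod_{l\ne j}(J+l)/(l-j)$, and
$$\sum_j|\ell_j|\le\frac{(4J)^{J-1}}{(J-1)!}\le e^{4J}.$$
Thus $\sigma_{k0}^{-1}\sum_j\ell_jr_j^{-k}h(r_j)$ differs from $u^k$ by at most $4\pi^Ke^{4J}\delta^{2J}$. Its coefficients have total modulus at most $\pi^Ke^{4J}(\sqrt2/\delta)^K$. The set $Z=\{r_j\vartheta\}$ does not depend on $k$. ∎

We can now prove the results of Section 3.

*Proof of Theorem 3.1.* By (H1), $F=\sum_kF_k$, where $F_k$ is homogeneous of degree $k\equiv1\pmod4$ and $\|F_k\|_\infty\le CR^{-k}$ for some $R>1$.

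(i) This part is a standard quadrature argument. Fix $\rho$ with $\pi/(2R)<\rho<\pi/2$. The series
$$\chi(\xi)=\sum_k\binom{k+L-1}{k}\frac{F_k(\bar\xi)}{t_k\rho^k}$$
converges uniformly on the unit sphere. Let $d\xi$ be the normalized surface measure. Cauchy's formula for the ball, applied degree by degree, gives
$$F(z)=\int\chi(\xi)\tanh(\rho\,\xi\cdot z)\,d\xi.$$
By Carathéodory's theorem, the vector $\int\chi(\xi)(\xi^\alpha)_{|\alpha|\le K}\,d\xi$ is a convex combination of at most $2(K+1)^L+1$ values of the integrand. This yields a network (2.2) with $\|v\|_1\le\max|\chi|$ and with the same Taylor polynomial of degree $K$ as $F$. Its error is at most
$$2\max|\chi|\sum_{k>K}|t_k|\rho^k\le C(2\rho/\pi)^K.$$
Take $K=\lceil C\lambda\rceil$.

(ii) Choose an integer $K$ with $\lambda\le K\le C\lambda$ such that $\sum_{k\le K}F_k$ is within $\varepsilon/2$ of $F$. Let $\Omega$ consist of the $(K+1)^{L-1}$ unit vectors $\omega=\xi/\sqrt L$, where $\xi_1=1$ and $\xi_2,\dots,\xi_L$ are $(K+1)$th roots of unity. For $|\alpha|=k\le K$, the average of $\xi^{-\alpha}(\omega\cdot z)^k$ over $\Omega$ is $L^{-k/2}(k!/\alpha!)z^\alpha$. Together with Cauchy's estimates, this gives
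$$\sum_{k\le K}F_k(z)=\sum_{\omega\in\Omega}\ \sum_{k\le K,\ k\equiv1\ (\mathrm{mod}\ 4)}b_{\omega k}(\omega\cdot z)^k,\qquad\sum_{\omega,k}|b_{\omega k}|\le e^{CK}.$$
Apply Lemma 5.4 with $u=\omega\cdot z$. For some constant $C_2>0$, we obtain a network (2.1) with all $\|w_m\|\le1$ and
$$M\le4KJ(K+1)^{L-1},\qquad\|S-F\|_\infty\le\frac\varepsilon2+e^{C_2K}\delta^{2J},\qquad\|v\|_1\le e^{C_2K}\delta^{-K}.$$
Set $\delta=\exp(-(C_2+1)K/J)$. Then the error is at most $\varepsilon$, and $\log\|v\|_1\le C_3K^2/J$ with $C_3=2C_2+1$. If $\log B\ge C_3K$, take
$$J=\max\{1,\lceil C_3K^2/\log B\rceil\}\le K.$$
Then $\|v\|_1\le B$ and $M\le CK^L(1+K^2/\log B)$.

(iii) Let $h$ be a network (2.2) within $\varepsilon$ of $F$. For odd $k=|\alpha|$, we have $\Lambda_{\alpha,0}(h)/t_k=\sum_mv_mw_m^\alpha$. So the matrix (3.2) formed from $h$, with $j=D$ and $\gamma_k=1/t_k$, has rank at most $M$. By Lemma 5.1, it is within $e^{CD}\varepsilon$ of $H_D(\gamma)$, and $\|H_D(\gamma)\|\le e^{CD}$.

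Take $D=\lfloor c_0\lambda\rfloor$, with $c_0$ so small that $e^{CD}\varepsilon\le1$. If $M\le D^L/2$, then (5.2) and (3.3) give $\lambda\le(2C+2C_0)D$. This is false for small $c_0$. Hence $M>D^L/2$.

(iv) Let $S$ be within $\varepsilon$ of $F$, with $\|v\|_1\le B$. Since $\log(B/\varepsilon)\ge\lambda$, we may assume that $M\le\lambda^{L+1}$. Put $U=TS$ and $G=TF$. The matrices $H_j(\kappa)$ formed from $G$ are the matrices $H_j(\kappa/\beta)$ formed from $F$. So $G$ satisfies the hypothesis of Lemma 5.2.

Take $D=\lfloor c_0\lambda\rfloor$ with $c_0$ small. For $1\le|\alpha|+s<(8L+8)D$ and small $\varepsilon$, Lemmas 5.1(a) and 5.3 give
$$|\Lambda_{\alpha,s}(U-G)|\le e^{CD}\varepsilon\lambda^{2L+2}\le\varepsilon^{1/2}\le e^{-C_1D}.$$
Now (5.4) yields $8LM\ge D^L$. For finite $B$, it also yields $8LM(D+\log(3B))\ge D^{L+2}$. These two inequalities prove (iv).

(v) Put $a_k=\partial_1^kF(0)/k!$, so that $|a_k|\le\|F\|_\infty$. By (H2), there are $r_0>1$ and $k_0$ such that $|a_k|r_0^k\ge2^k$ for all $k\ge k_0$ with $k\equiv1\pmod4$. Given a network $S$ within $\varepsilon$ of $F$, let $k$ be the least such integer with $2^k\ge8\|v\|_1$. For $r>0$ put
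$$h(r)=\frac1{2\pi}\int_0^{2\pi}e^{-ik\phi}S(re^{i\phi}e_1)\,d\phi-a_kr^k.$$
Then $|h|\le\varepsilon$ on $(0,1]$.

For each $\phi$, the integrand is a combination of functions $\tanh(\rho r)$ with real $\rho$. These extend holomorphically to $\operatorname{Re}r>0$. They have modulus at most $2$ in the sector $|\arg r|\le\pi/4$, as one sees from
$$|\tanh(x+iy)|^2=\frac{\sinh^2x+\sin^2y}{\sinh^2x+\cos^2y}.$$
The first term of $h$ therefore extends to the sector, where it is bounded by $4\|v\|_1\le2^{k-1}$. It follows that $|h(r_0)|\ge1$, and that $|h|\le C(2r_0)^k$ in the part of the sector where $|r|\le2r_0$.

Remove the slit $(0,1]$ from this part of the sector. Let $\theta>0$ be the harmonic measure of the slit as seen from $r_0$. It depends only on $r_0$. The two-constants theorem gives
$$1\le|h(r_0)|\le C\varepsilon^\theta(2r_0)^k.$$
Hence $k\ge c\lambda$ for small $\varepsilon$. In particular $k-4\ge k_0$, and the minimality of $k$ gives $8\|v\|_1>2^{k-4}$. Thus $\|v\|_1>\varepsilon^{-c}$ with a smaller $c$. ∎

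*Proof of Theorem 3.2.* We may assume that $\sum_m\|w_m\|\le\lambda^{L+1}$. Neurons with $w_m=0$ are constant, and every $\Lambda_{\alpha,s}$ annihilates them. Each remaining neuron contributes two terms $\tanh(\rho x+\theta)$, where $\rho=\|w_m\|$, $\theta$ is real, $x=\operatorname{Re}(\omega\cdot z)$ and $\|\omega\|=1$.

For $k\ge1$, the $k$th derivative of such a term in $x$ is the sum, over all odd $l\in\mathbb Z$, of the $k$th derivatives of
$$\frac1{\rho x+\theta-i\pi l/2}=\frac{r_{\omega,\tau_l}}{\theta-i\pi l/2},\qquad\tau_l=\frac{i\pi l/2-\theta}\rho.$$
Take $D=\lfloor c_0\lambda\rfloor$ with $c_0$ small, and put $\Gamma=\exp((A+1)/c_0)$. Form $U$ from $S$ by keeping only the fractions with $|\operatorname{Im}\tau_l|\le\Gamma$. Each tanh term has at most $4\rho\Gamma/\pi$ of them. So $U$ has
$$N\le4\Gamma\sum_m\|w_m\|\tag{5.7}$$
terms. For small $\varepsilon$, its coefficients have total modulus at most $N\|v\|_1\le\varepsilon^{-A-1}$.

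For one tanh term, the discarded part of the $k$th derivative, divided by $k!$, has modulus at most
$$\frac1\rho\sum_{|\operatorname{Im}\tau_l|>\Gamma}|\operatorname{Im}\tau_l|^{-k-1}\le\frac{\Gamma^{1-k}}\rho\sum_{l\in\mathbb Z,\ l\text{ odd}}\Big(\frac{2\rho}{\pi l}\Big)^2=\rho\,\Gamma^{1-k}.$$
By (5.1) and Lemma 5.1(a), for $4D<|\alpha|+s<(8L+8)D$ and small $\varepsilon$,
$$|\Lambda_{\alpha,s}(U-F)|\le2\varepsilon^{-A}\lambda^{L+1}\Gamma^{-4D}+e^{CD}\varepsilon\le\varepsilon^{1/2}\le e^{-C_1D}.$$
Lemma 5.2 with $G=F$ now gives $2LN(D+(A+1)\lambda)\ge D^{L+2}$. Hence $N\ge c\lambda^{L+1}$, and (5.7) completes the proof. ∎

*Proof of Theorem 3.3.* The series converges in the open polydisc of radius $R$, so (H1) holds. The probability that $|a_{ke_1}|<(2R)^{-k}$ is $4^{-k}$. The Borel–Cantelli lemma gives the first part of (H2).

Fix one of the three sequences $\gamma$. It satisfies $|\gamma_k|\ge1/2$ for odd $k$. Fix $D$ and $j$, and order $I_D$ lexicographically. Let $\Delta_p$ be the principal minor of $H_j(\gamma)$ on the indices that are at most $p$. Let $\Delta_p^-$ be the principal minor on the indices less than $p$, the empty minor being $1$. Put $\alpha=8p+(4j+1)e_1$ and $k=|\alpha|$.

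If $p',p''\le p$ and $p'+p''=2p$, then $p'=p''=p$. So $a_\alpha$ occurs in $\Delta_p$ only in the last diagonal entry, and
$$\Delta_p=\gamma_k\frac{\alpha!}{k!}\,a_\alpha\,\Delta_p^-+\Delta',$$
where $\Delta_p^-$ and $\Delta'$ do not involve $a_\alpha$. Conditionally on the other coefficients, the event
$$|\Delta_p|<e^{-D}R^{-k}|\gamma_k|\frac{\alpha!}{k!}\,|\Delta_p^-|$$
is either empty or confines $a_\alpha$ to a disc of radius $e^{-D}R^{-k}$. Its probability is therefore at most $e^{-2D}$.

There are $D^{L+1}$ pairs $(j,p)$, and $\sum_DD^{L+1}e^{-2D}<\infty$. Almost surely, none of these events occurs once $D$ is large. Since $\alpha!/k!\ge L^{-k}$ and $k<(8L+8)D$, we then have $|\Delta_p|\ge e^{-CD}|\Delta_p^-|$ for every $p$, with $C=C(L,R)$. Combining these $D^L$ inequalities gives (3.3). ∎

*Proof of Corollary 3.4.* Under (2.4) we have $\|v^n\|_1\le c_2\sqrt{2M}$, so (i) follows from Theorem 3.1(v).

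For (ii), one step of (2.3) changes $v_m$ by
$$-\eta\sum_q\big(S(z^q)-d^q\big)\,\overline{\sigma(w_m\cdot z^q)}.$$
Since $|\sigma|\le\sqrt2$, this has modulus at most $2\eta\sqrt{QE(W^0)}$. The left side of the inequality in (ii) is therefore at least $\|v^n\|_1$. By Theorem 3.1(v), $\|v^n\|_1\ge1$. Theorem 3.1(iv) with $B=\|v^n\|_1$ then gives $\log(\|v^n\|_1/\varepsilon)\ge c\lambda^{L+2}/M$. ∎

## 6. Conclusion

We have found the order of the least width at which a split-complex tanh network, with a linear output and no thresholds, approximates a generic holomorphic target having the network's symmetry. For $\varepsilon^{-C}\le B\le\exp(\log^2(1/\varepsilon))$, the least width times $\log B$ has order $\log^{L+2}(1/\varepsilon)$. Compared with a fully complex network, a split network must therefore use more neurons or much larger output weights, and BSCBP needs many iterations to build such weights.

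Two questions remain open. We have not located the exponent of $B$, between $c$ and $C$, at which approximation becomes possible. Also, when thresholds are present, our lower bound concerns the total size of the hidden weights. We do not know whether thresholds combined with very steep neurons can lower the order of the width.
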